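\documentclass[10pt,twocolumn]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.8cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{pblm}{Problem}
\newenvironment{rem}[1]{\begin{trivlist}
\item[\hskip\labelsep\textit{Remark} (#1).]}{\hfill$\lrcorner$\end{trivlist}}

\newcommand{\Ca}{\mathcal{C}}
\newcommand{\tC}{\tilde{\mathcal{C}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\diag}[1]{\operatorname{diag}\{#1\}}
\newcommand{\Eeq}{E_{\mathrm{eq}}}

\title{\bf A Convexity Point of View on Optimal Current Sharing\\
in Parallel Buck Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
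\maketitle

\begin{abstract}
This paper deals with buck converters that feed an unknown resistive load in parallel, described by the ideal averaged model with unconstrained duty cycles. Kreiss et al.\ showed that a load-independent controller makes the optimal steady state globally asymptotically stable. They assume a continuously differentiable cost which, for each positive total current, is strictly convex in the current distribution and has a minimum, and they add two growth conditions. We give a short, self-contained proof of their theorem. One convexity estimate on the distance to the optimum replaces the cascade theorem and the boundedness lemma used in the original argument. The proof shows that the second growth condition is unnecessary. The first one serves only to exclude finite escape time, and it can be dropped too if the cost remains convex in the distribution at nonpositive total current.
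\end{abstract}

\section{Introduction}

When several power converters supply one load, the output voltage fixes the total steady-state current but leaves its distribution free. This freedom can be spent on a second objective, such as reducing losses. The difficulty is that the best distribution depends on the load, which is usually unknown.

For buck converters, Tr\'egou\"et and Delpoux \cite{TD17,TD19} separated voltage regulation from current distribution by a change of coordinates. Kreiss et al.\ \cite{K19} obtained a full decoupling from the Casimir functions of a Hamiltonian model. They then combined an integral voltage controller with a gradient descent of the cost, in which the measured total current stands in for its unknown steady-state value. Their main result \cite[Theorem~2]{K19} is global asymptotic stability of the optimal steady state. A different controller, based on control allocation, appeared later in \cite{K21}.

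The only proof of that theorem known to us is the original one, which follows the general theory of cascades. The voltage loop is treated by LaSalle's principle, and the gradient descent is shown to be stable when the total current is frozen. A theorem of Sontag \cite{S89} then reduces the claim to boundedness of trajectories. Boundedness comes from a lemma of Jankovi\'c, Sepulchre and Kokotovi\'c \cite{JSK96}, with the cost as Lyapunov function. That lemma requires two growth conditions: F1) on the coupling between the loops, and F2) on the cost. Analogues of both remain in more recent work on cascades \cite[Theorem~2]{WKV23}.

Here the Lyapunov function is a squared distance to the optimum. By convexity, if it decreases on one ellipsoid around the optimum, then it decreases everywhere outside that ellipsoid. The effect of a small error in the total current therefore has to be examined on a compact set only, where continuity is enough.

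The ingredients have precedents. Distance to a minimizer is a classical tool for convex gradient flows \cite{B75}. The closest argument we know is that of Carlier and Galichon \cite[Theorem~6.1 and Remark~6.2]{CG10}, who use it for a time-varying gradient flow. They need a gradient error that is bounded uniformly in the state and integrable in time, whereas here the error may be unbounded in the state. Passing from a sphere to its exterior by convexity is a familiar way to locate minimizers of perturbed functions \cite{HP93}. Excluding escape during a transient and then using robustness to small inputs is an idea from input-to-state stability theory, see \cite{CAI14}. None of these results is invoked in the proofs.

The contributions are the following, all under the convexity assumption of \cite{K19} (Assumption~\ref{asm:J} below). 1)~We prove \cite[Theorem~2]{K19} without a cascade theorem, a boundedness lemma or an invariance principle. Apart from elementary calculus and convexity, we use only the Routh--Hurwitz test for a third-order linear system and the existence and continuation of solutions of differential equations. 2)~Condition F2) is removed. 3)~Condition F1) can be replaced by the absence of finite escape time. This is automatic for costs that are convex in the distribution at every total current, and an example shows that it does not follow from Assumption~\ref{asm:J} alone.

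Section~\ref{sec:problem} recalls the model and the control problem, and Section~\ref{sec:coord} the coordinates of \cite{K19}. The main theorem is proved in Section~\ref{sec:control}. Section~\ref{sec:discussion}, which is not needed for that proof, examines the growth conditions.

\textit{Notation:} Vectors and gradients are columns, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1_m\in\real^m$ has all entries equal to one. We write $\diag{a}$ for the diagonal matrix with diagonal $a$, and $K\succ0$ when $K$ is symmetric positive definite.

\section{Problem statement}\label{sec:problem}

Consider $m\ge2$ buck converters with inductances $L_k>0$ and source voltages $E_k>0$, connected to a capacitor $C>0$ and a constant load $R>0$. The state $x=(\varphi,Q)$ consists of the inductor fluxes $\varphi\in\real^m$ and the capacitor charge $Q$. As in \cite{K19}, the duty cycles $d\in\real^m$ are unconstrained and the averaged model is
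\begin{subequations}\label{eq:model}
\begin{align}
\dot\varphi&=-\frac QC\,\mathbf 1_m+\diag{E}\,d,\label{eq:flux}\\
\dot Q&=\sum_{k=1}^m\frac{\varphi_k}{L_k}-\frac{Q}{RC}.\label{eq:charge}
\end{align}
\end{subequations}
A \emph{steady state} is a point $x$ at which $\dot x=0$ for some $d$. A reference charge $Q_r>0$ and a cost $J:\real^{m+1}\to\real$ are given.

\begin{pblm}\label{pb}
Let $x^\star$ minimize $J$ among the steady states with $Q=Q_r$. Find a feedback for which the closed loop has exactly one equilibrium, this equilibrium satisfies $x=x^\star$, and it is globally asymptotically stable (GAS).
\end{pblm}

The closed-loop state includes the state of the controller. Its vector field will be continuous, but possibly not locally Lipschitz, so we require stability and convergence for \emph{all} solutions. Two standard facts on continuous vector fields in $\real^n$ are used \cite[Chapter~II]{H64}: a solution starts from every point, and a maximal solution either exists for all $t\ge0$ or becomes unbounded in finite time. In the second case we say that it \emph{escapes}.

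\section{Change of coordinates}\label{sec:coord}

\subsection{Decoupled dynamics}

For $1\le k\le m$, define the weighted mean of the first $k$ fluxes by
\[
\bar\varphi_k\coloneqq L_{\mathrm{eq},k}\sum_{j=1}^k\frac{\varphi_j}{L_j},
\qquad
\frac1{L_{\mathrm{eq},k}}\coloneqq\sum_{j=1}^k\frac1{L_j},
\]
and write $\ell\coloneqq L_{\mathrm{eq},m}$. The coordinates of \cite{K19} are the flux distribution $\Ca\in\real^{m-1}$ and the total flux $\varphi_T$:
\[
\Ca_k\coloneqq\bar\varphi_k-\varphi_{k+1}\quad(k<m),
\qquad
\varphi_T\coloneqq\bar\varphi_m.
\]
Thus $\varphi_T/\ell$ is the total current. Let $T$ be the matrix of the map $\varphi\mapsto(\Ca,\varphi_T)$, and fix positive parameters $\tilde E_1,\dots,\tilde E_{m-1}$ and $\Eeq$.

\begin{lem}\label{lem:coord}
The matrix $T$ is invertible. With new inputs $(\lambda,\mu)\in\real^{m-1}\times\real$ defined by
\begin{equation}\label{eq:U}
d=\diag{E}^{-1}T^{-1}
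\begin{bmatrix}\diag{\tilde E}\lambda\\ \Eeq\,\mu\end{bmatrix},
\end{equation}
model \eqref{eq:model} becomes
\begin{align}
\Sigma_\Ca:\quad&\dot\Ca=\diag{\tilde E}\lambda,\label{eq:SC}\\
\Sigma_Q:\quad&\dot\varphi_T=-\frac QC+\Eeq\,\mu,\quad
\dot Q=\frac{\varphi_T}{\ell}-\frac Q{RC}.\label{eq:SQ}
\end{align}
\end{lem}

\begin{proof}
If $T\varphi=0$, each $\varphi_{k+1}$ is a weighted mean of the preceding entries. By induction all entries are equal, and their common value is $\varphi_T=0$. So $T$ is invertible. Since $T\mathbf 1_m=(0,\dots,0,1)^\intercal$, multiplying \eqref{eq:flux} by $T$ gives the equations for $\Ca$ and $\varphi_T$. The equation for $Q$ is \eqref{eq:charge}.
\end{proof}

In the notation of \cite{K19}, $\Phi^{-1}$ is block diagonal with blocks $T$ and $1$, and \eqref{eq:U} reads $d=U[\lambda^\intercal\ \mu]^\intercal$.

\subsection{Problem~\ref{pb} in the new coordinates}

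At $Q=Q_r$, the cost becomes
\[
J_z(\Ca,\varphi_T)\coloneqq J\bigl(T^{-1}(\Ca,\varphi_T),Q_r\bigr).
\]
The standing assumption is that of \cite{K19}.

\begin{asm}\label{asm:J}
The function $J_z$ is continuously differentiable on $\real^{m-1}\times\real$. For every $\varphi_T>0$, the function $J_z(\cdot,\varphi_T)$ is strictly convex and attains its minimum.
\end{asm}

By \eqref{eq:SC} and \eqref{eq:SQ}, the steady states with $Q=Q_r$ are those for which $\Ca$ is arbitrary and $\varphi_T$ equals
\[
\varphi_T^\star\coloneqq\frac{\ell\,Q_r}{RC}>0.
\]
Hence $x^\star$ has coordinates $(\Ca^\star,\varphi_T^\star,Q_r)$, where $\Ca^\star$ is the unique minimizer of $J_z(\cdot,\varphi_T^\star)$. We write $\tC\coloneqq\Ca-\Ca^\star$ and $\tilde\varphi_T\coloneqq\varphi_T-\varphi_T^\star$.

\section{Control with unknown $R$}\label{sec:control}

Fix gains $k_d>0$, $k_i>0$ and $K_\lambda\succ0$. The controller of \cite{K19} consists of \eqref{eq:U} and
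\begin{subequations}\label{eq:ctrl}
\begin{align}
\dot\xi&=k_i\frac{Q-Q_r}{C},\label{eq:xi}\\
\mu&=-\frac1{\Eeq}\Bigl(k_d\frac{\varphi_T}{\ell}+k_d\xi+\ell k_i\frac{Q-Q_r}{C}\Bigr),\label{eq:mu}\\
\lambda&=-\diag{\tilde E}^{-1}K_\lambda\nabla_\Ca J_z(\Ca,\varphi_T).\label{eq:lambda}
\end{align}
\end{subequations}
It does not involve $R$.

\subsection{Closed loop of $\Sigma_Q$}

Put $\xi^\star\coloneqq-(1/k_d+1/R)\,Q_r/C$ and
\[
e\coloneqq\Bigl(\frac{\tilde\varphi_T}{\ell},\ \frac{Q-Q_r}{C},\ \xi-\xi^\star\Bigr).
\]
Equations \eqref{eq:SQ}, \eqref{eq:xi} and \eqref{eq:mu} give a linear system in which $\Ca$ does not appear:
\begin{equation}\label{eq:lin}
\begin{aligned}
\ell\,\dot e_1&=-k_de_1-(1+\ell k_i)e_2-k_de_3,\\
C\dot e_2&=e_1-e_2/R,\\
\dot e_3&=k_ie_2.
\end{aligned}
\end{equation}

\begin{prop}\label{prop:Q}
System \eqref{eq:lin} is exponentially stable for every $R>0$.
\end{prop}

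\begin{proof}
Its characteristic polynomial, multiplied by $\ell C$, is
\[
\ell Cs^3+\Bigl(k_dC+\frac\ell R\Bigr)s^2+\Bigl(\ell k_i+1+\frac{k_d}R\Bigr)s+k_dk_i.
\]
By the Routh--Hurwitz test, a cubic $\sum a_js^j$ with positive coefficients has all its roots in the open left half-plane if $a_2a_1>a_3a_0$. Here $a_2a_1>(k_dC)(\ell k_i)=a_3a_0$.
\end{proof}

\subsection{Closed loop of $\Sigma_\Ca$}

Equations \eqref{eq:SC} and \eqref{eq:lambda} give $\dot\Ca=-K_\lambda\nabla_\Ca J_z(\Ca,\varphi_T)$. Define the squared distance to the optimum and the excess cost by
\begin{align*}
V(y)&\coloneqq\tfrac12\,y^\intercal K_\lambda^{-1}y,\\
D(y,p)&\coloneqq J_z(\Ca^\star+y,p)-J_z(\Ca^\star,p).
\end{align*}
Along a solution, $V$ stands for $V(\tC(t))$, and
\begin{equation}\label{eq:Vdot}
\dot V=-\tC^\intercal\nabla_\Ca J_z(\Ca,\varphi_T).
\end{equation}
For $p>0$, the function $D(\cdot,p)$ is convex and vanishes at $0$. Its tangent plane at $y$ lies below its graph at $0$, that is,
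\begin{equation}\label{eq:tangent}
y^\intercal\nabla_\Ca J_z(\Ca^\star+y,p)\ge D(y,p).
\end{equation}

\begin{prop}\label{prop:C}
Under Assumption~\ref{asm:J}, for every $\varepsilon>0$ there is $\delta>0$ such that, along all closed-loop solutions,
\[
V\ge\varepsilon\ \text{ and }\ |\tilde\varphi_T|\le\delta
\quad\Longrightarrow\quad \dot V\le-\delta.
\]
\end{prop}

\begin{proof}
Since $\Ca^\star$ is the unique minimizer, $D(\cdot,\varphi_T^\star)$ is positive on the compact ellipsoid $S\coloneqq\{y:V(y)=\varepsilon\}$. By uniform continuity of $D$ on compact sets, there is $\delta\in(0,\varphi_T^\star)$ such that $D(y,p)\ge\delta$ whenever $y\in S$ and $|p-\varphi_T^\star|\le\delta$.

Now let $V\ge\varepsilon$ and $|\tilde\varphi_T|\le\delta$. Then $\varphi_T>0$, and $\tC=\theta y$ with $y\in S$ and $\theta\ge1$. We obtain
\[
-\dot V\ge D(\theta y,\varphi_T)\ge\theta D(y,\varphi_T)\ge\delta.
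\]
The first inequality follows from \eqref{eq:Vdot} and \eqref{eq:tangent}, and the second from convexity and $D(0,\varphi_T)=0$.
\end{proof}

\subsection{Solution of Problem~\ref{pb}}

The coupling between the two loops is measured by
\[
h(\tC,\tilde\varphi_T)\coloneqq
\nabla_\Ca J_z(\Ca,\varphi_T)-\nabla_\Ca J_z(\Ca,\varphi_T^\star).
\]

\begin{theorem}\label{thm:main}
Let $R>0$, $k_d>0$, $k_i>0$ and $K_\lambda\succ0$. Suppose that Assumption~\ref{asm:J} holds, together with the following condition.
\begin{itemize}
\item[F1)] There are nondecreasing functions $G_1,G_2$ from $[0,\infty)$ to itself such that, for all $\tC$ and $\tilde\varphi_T$,
\[
\|h(\tC,\tilde\varphi_T)\|\le G_1(|\tilde\varphi_T|)+G_2(|\tilde\varphi_T|)\,\|\tC\|.
\]
\end{itemize}
Then the load-independent controller \eqref{eq:U}, \eqref{eq:ctrl} solves Problem~\ref{pb}.
\end{theorem}

\begin{proof}
\emph{No escape.} Take a maximal solution. By Proposition~\ref{prop:Q}, $e$ is bounded, so $|\tilde\varphi_T|\le M$ for some $M$. By \eqref{eq:tangent}, $\tC^\intercal\nabla_\Ca J_z(\Ca,\varphi_T^\star)\ge0$. Hence \eqref{eq:Vdot} and F1) give, for some constant $a$,
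\[
\dot V\le-\tC^\intercal h\le G_1(M)\|\tC\|+G_2(M)\|\tC\|^2\le a(1+V).
\]
So $V$ grows at most exponentially, and the solution exists for all $t\ge0$.

\emph{Convergence and stability.} Fix $\varepsilon>0$ and take $\delta$ from Proposition~\ref{prop:C}. Suppose that $|\tilde\varphi_T|\le\delta$ on $[t_0,\infty)$. On this interval $V$ cannot cross the level $\varepsilon$ upwards, and above that level it decreases at rate at least $\delta$. Thus
\begin{equation}\label{eq:final}
V(t)\le\max\{\varepsilon,\ V(t_0)-\delta(t-t_0)\},\qquad t\ge t_0.
\end{equation}
By Proposition~\ref{prop:Q}, every solution has such a $t_0$, so eventually $V\le\varepsilon$. If $e(0)$ and $\tC(0)$ are small enough, we may take $t_0=0$ and we have $V(0)\le\varepsilon$, so $V\le\varepsilon$ at all times.

As $\varepsilon$ is arbitrary and \eqref{eq:lin} is exponentially stable, the point $(\tC,e)=0$ is globally attractive and stable. It is an equilibrium because $\nabla_\Ca J_z(\Ca^\star,\varphi_T^\star)=0$, and global attractivity excludes any other. In the original coordinates it is $(x^\star,\xi^\star)$.
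\end{proof}

\begin{rem}{Relation to the original statement}
Theorem~2 of \cite{K19} has the same controller and the same conclusion, under stronger hypotheses. It asks that $G_1$ and $G_2$ be strictly increasing, vanish at $0$ and be differentiable there. With $W\coloneqq D(\cdot,\varphi_T^\star)$, it also requires:
\begin{itemize}
\item[F2)] For some $c,k>0$, one has $\|\nabla W(\tC)\|\,\|\tC\|\le kW(\tC)$ whenever $\|\tC\|>c$.
\end{itemize}
It is therefore a special case of Theorem~\ref{thm:main}. Condition F2) arises when $W$ is the Lyapunov function, because the term $\nabla W^\intercal K_\lambda h$ must then be bounded in terms of $W$. The quadratic function $V$ satisfies the analogue of F2) whatever the cost.
\end{rem}

\section{Discussion about growth conditions}\label{sec:discussion}

\subsection{Costs of arbitrary growth}

Condition F1) was used only to rule out escape. This gives the following extension.

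\begin{theorem}\label{thm:convex}
Let $R>0$, $k_d>0$, $k_i>0$ and $K_\lambda\succ0$, and let Assumption~\ref{asm:J} hold.
\begin{itemize}
\item[(i)] Controller \eqref{eq:U}, \eqref{eq:ctrl} solves Problem~\ref{pb} if and only if no closed-loop solution escapes.
\item[(ii)] It does solve Problem~\ref{pb} if $J_z(\cdot,\varphi_T)$ is also convex for every $\varphi_T\le0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) GAS excludes escape by definition. Conversely, if no solution escapes, the part ``Convergence and stability'' of the preceding proof applies unchanged.

(ii) The gradient of a convex function is monotone, so \eqref{eq:Vdot} gives $\dot V\le-\tC^\intercal\nabla_\Ca J_z(\Ca^\star,\varphi_T)$ at all times. Along a solution, $\varphi_T$ is bounded, and so is this gradient. Hence $\dot V\le a(1+V)$ for some $a$, which excludes escape.
\end{proof}

In particular, (ii) applies for every load whenever $J(\cdot,Q_r)$ is continuously differentiable, strictly convex and radially unbounded on $\real^m$.

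\begin{rem}{A cost violating F1) and F2)}
Take $m=2$ and $L_1=L_2$, so that $\Ca=\varphi_1-\varphi_2$ and $\varphi_T=(\varphi_1+\varphi_2)/2$. For $J=\cosh\varphi_1+\cosh\varphi_2$ we get $J_z=2\cosh\varphi_T\cosh(\Ca/2)$ and $\Ca^\star=0$. Then
\begin{align*}
h&=(\cosh\varphi_T-\cosh\varphi_T^\star)\sinh(\Ca/2),\\
W&=2\cosh\varphi_T^\star\,\bigl(\cosh(\Ca/2)-1\bigr).
\end{align*}
Condition F1) fails because $h$ grows exponentially in $\Ca$ when $\varphi_T>\varphi_T^\star$. Condition F2) fails because $|W'|/W\to1/2$ as $|\Ca|\to\infty$. Theorem~\ref{thm:convex}(ii) nevertheless applies.
\end{rem}

\subsection{Finite escape time}

Assumption~\ref{asm:J} imposes no convexity when $\varphi_T<0$, and for this reason it is not sufficient by itself. Take $m=2$ and
\[
J_z(\Ca,\varphi_T)=\tfrac12\Ca^2-\tfrac14\min\{\varphi_T,0\}^2\,\Ca^4,
\]
which satisfies Assumption~\ref{asm:J}. Fix $e(0)$ with $\varphi_T(0)=-2$. By \eqref{eq:lin}, we have $\varphi_T\le-1$ on an interval $[0,\tau]$, where $\tau>0$ does not depend on $\Ca(0)$. Let $\Ca(0)\ge2$. As long as the solution exists in $[0,\tau]$, $\Ca$ increases and
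\[
\dot\Ca\ge K_\lambda(\Ca^3-\Ca)\ge\tfrac12K_\lambda\Ca^3,
\quad\text{so}\quad
\frac{\mathrm d}{\mathrm dt}\,\Ca^{-2}\le-K_\lambda.
\]
If moreover $\Ca(0)^{-2}<K_\lambda\tau$, the solution escapes before time $\tau$. Thus F1) cannot simply be deleted from Theorem~\ref{thm:main}.

\section{Conclusion}

For the ideal averaged model, the stability theorem of \cite{K19} follows from a Routh--Hurwitz inequality for the voltage loop and a convexity estimate for the distribution loop. That estimate yields stability and convergence together, with no prior proof that the distribution stays bounded for all time. Under Assumption~\ref{asm:J}, the only possible obstruction is finite escape time, which is excluded either by F1) or by convexity at every total flux. Saturation of the duty cycles and parasitic resistances are not covered by this analysis.

\end{document}
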